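# The Minimax Regret of the Maximum-Sharpe Portfolio Problem with Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can a data-driven portfolio come to the Sharpe ratio of the best combination portfolio? Chakrabarti (2021) calls the ratio of the two Sharpe ratios the regret, and minimizes an approximation to its worst case. We find the minimax regret over all policies, to first order and with its sharp constant. We consider fully invested portfolios with short sales, and independent and identically distributed returns with a known covariance matrix. We assume that the minimum-variance portfolio has a nonnegative mean, and we need no moments beyond the second. Let $S_\star$ be the Sharpe ratio of the best combination given $n$ samples, and let $L=S_\star\sqrt{n/(1+S_\star^2)}$. Over distributions with $L\ge\ell$, the minimax regret is $1+(\kappa+o(1))/(2\ell)$ as $\ell\to\infty$, uniformly in the number of assets. The constant $\kappa$ solves a one-dimensional variational problem. Non-iterative policies come arbitrarily close to this constant. The same policies have regret $1+O(1/L^2)$ when the regret of the minimum-variance portfolio is bounded. Our lower bounds hold even for Gaussian returns.

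Keywords: Finance, Minimax regret, Sharpe ratio, Portfolio optimization

## 1. Introduction

The sample maximum-Sharpe portfolio is very sensitive to errors in the estimated means. A standard remedy is to mix it with the minimum-variance portfolio (Jorion, 1986; Kan & Zhou, 2007). But the best mixing weight depends on the unknown means. So the weight must also be estimated, and this adds a second layer of noise.

The best weight itself is well studied. Kan et al. (2022) derive it for a fully invested mean-variance investor with Gaussian returns, and Kan & Lassance (2025) study combinations under elliptical returns. Lassance (2026) finds the fully invested combination that maximizes the mean of the out-of-sample Sharpe ratio, along with a robust variant. Bodnar et al. (2023) estimate optimal shrinkage weights consistently in high dimensions, using more than four moments. These papers allow an unknown covariance matrix, which we do not. In the opposite direction, Pav (2014) uses the Cramér–Rao inequality to bound the Sharpe ratio of a class of portfolio estimators.

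The closest work is Chakrabarti (2021), whose analysis takes the covariance as known. His Theorem 4 gives the best combination and its Sharpe ratio, using a large-sample approximation. He defines the regret of a portfolio as this benchmark divided by the portfolio's Sharpe ratio. His Theorem 7 shows that an algorithm, AlphaRob, converges to the weight with the smallest worst-case approximate regret over given confidence intervals. That optimization treats the weight as nonrandom, and the effect of its randomness is left for future work. So these theorems do not bound the regret of the portfolio that the investor actually holds. This leaves two questions:

*What regret can a policy guarantee once all of its randomness is counted?*

*Could any other policy, of any form, guarantee less?*

We know of no earlier matching upper and lower bounds on this regret.

### 1.1. Our Approach

We keep Chakrabarti's model: the covariance is known, the portfolio is fully invested, and the minimum-variance portfolio has a nonnegative mean. We first replace the approximate benchmark by an exact value $S_\star$. The difficulty of matching it is governed by $L=S_\star\sqrt{n/(1+S_\star^2)}$.

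Our main result, Theorem 3, concerns the minimax regret over distributions with $L\ge\ell$, for large $\ell$. This regret is $1+(\kappa+o(1))/(2\ell)$, uniformly in the number of assets. Thus, for a fixed lower bound on $S_\star$, the cost of not knowing the weight is of order $n^{-1/2}$. Now suppose that the minimum-variance portfolio is known to earn at least a fraction $\vartheta\le 1/4$ of $S_\star$. Then the cost is of order $\min\{1/\ell,\,1/(\vartheta\ell)^2\}$. A single policy attains this order for all large $\ell$ and all such $\vartheta$, without knowing either.

We use several known tools. The policy uses cross-fitting (see Chernozhukov et al., 2018) and medians of block averages (Joly & Lugosi, 2016; Lugosi & Mendelson, 2019). It estimates a squared norm by the usual U-statistic (see Chen & Qin, 2010). The lower bound averages over rotations, as in Stein (1956). It then turns the Cramér–Rao inequality into a differential inequality, following Hodges & Lehmann (1951) and Brown & Low (1991).

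Section 2 sets up the problem, and Section 3 analyzes the Sharpe ratio for fixed and estimated weights. Section 4 gives the minimax regret and our algorithm. Section 5 discusses limitations. All proofs are in the appendix.

## 2. Formal setup

We observe independent returns $r_1,\dots,r_n\in\mathbb R^p$, with $p\ge2$, from a distribution $F$. Its mean $\mu$ is unknown, and its covariance $\Sigma$ is known and positive definite. A policy $\pi$, possibly randomized, maps the data to a portfolio $w$ with $\mathbf 1^Tw=1$. Following Chakrabarti (2021), its expected Sharpe ratio is
$$\mathcal S(\pi)=\frac{E[w^Tr]}{\sqrt{\mathrm{Var}(w^Tr)}},$$
where $r\sim F$ is a fresh sample. Both moments are taken over the training data and $r$ jointly.

**Notation.** Let $m=\Sigma^{-1/2}\mathbf 1$, $u=m/\|m\|$, $P=I-uu^T$ and $d=p-1$. Let $y_i=\Sigma^{-1/2}r_i$ and $z=\Sigma^{-1/2}\mu$, and put
$$a=u^Tz,\qquad b=Pz,\qquad \Delta=\|b\|^2 .$$
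Then $a$ is the Sharpe ratio of the minimum-variance portfolio $w_{\rm MV}$. **We assume $a\ge0$ throughout.** We write $\bar a$ and $\bar b$ for the sample means of $u^Ty_i$ and $Py_i$.

Every portfolio has a unique representation $w=\Sigma^{-1/2}(u+v)/\|m\|$ with $v\perp u$. So a policy is a random vector $v\perp u$. Conditioning on the training data gives
$$\mathcal S(\pi)=\frac{a+E[b^Tv]}{\sqrt{1+E\|v\|^2+\mathrm{Var}(b^Tv)}}. \tag{1}$$
If $E\|v\|^2=\infty$, the portfolio return has no finite variance. Finally, define
$$D(x)=x+\frac{d+x}{n},\qquad D=D(\Delta),\qquad c=\frac{\Delta}{\sqrt D}.$$

## 3. Analysis of the Expected Sharpe Ratio

Putting weight $\beta$ on the sample maximum-Sharpe portfolio and $1-\beta$ on $w_{\rm MV}$ gives $v=(\beta/\bar a)\,\bar b$. So combination portfolios have the form $v=t\bar b$, as in Kan et al. (2022). We call $t$ the *tilt*.

**Theorem 1.** *For every $n$, $p$ and $F$ as above, a constant tilt $t$ has expected Sharpe ratio $(a+t\Delta)/\sqrt{1+t^2D}$. The supremum over $t\ge0$ is*
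$$S_\star=\sqrt{a^2+c^2}.$$
*If $a>0$, it is attained at $t=\Delta/(aD)$.*

When $S_\star>0$, we define
$$L=S_\star\sqrt{\frac{n}{1+S_\star^2}},\qquad \theta_n=\frac{a}{S_\star}.$$

**Remark 1.** Chakrabarti (2021) holds fixed a parameter $\alpha$, which corresponds to $v=\alpha\bar b/(\|m\|+\alpha\bar a)$. For Gaussian returns and $\alpha>0$, the denominator is independent of $\bar b$ and has positive density at zero. So $E\|v\|^2=\infty$ (compare Okhrin & Schmid, 2006), and his expansion is only formal in that case. Fixing the tilt removes this difficulty and gives nearly the same benchmark. The squared Sharpe ratio in his Theorem 4 simplifies to $a^2+\Delta^2/(\Delta+p/n)$. This differs from $S_\star^2$ by at most $(1+c^2)/n\le S_\star^2/L^2$. Hence Eqs. 3 and 5 below hold for either benchmark.

A tilt estimated from the data is correlated with $\bar b$. This correlation is hard to control with only two moments. We avoid it by estimating the tilt for each part of the data from the other parts.

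**Theorem 2.** *Partition the samples into folds $I_1,\dots,I_K$. Let $t_1,\dots,t_K$ be bounded, nonnegative and identically distributed, where $t_k$ is a function of the samples outside $I_k$. Let*
$$v=\frac1n\sum_{k=1}^K t_k\sum_{i\in I_k}Py_i. \tag{2}$$
*Let $\tau$ and $\sigma$ be the mean and standard deviation of $\sqrt D\,t_1$, and let $\rho=(1+\Delta)/(nD)$. Then*
$$\mathcal S(\pi)\ge\frac{a+c\tau}{\sqrt{1+\tau^2+W}},\qquad\text{where }\ \sqrt W=\sigma\sqrt{1+c^2}+\sqrt\rho\,\bigl(\tau+\sqrt K\sigma\bigr).$$

So we only need to control the mean and variance of one scalar estimate.

## 4. Robust Optimization

Define $\mathrm{Regret}(\pi)=S_\star/\mathcal S(\pi)$. We set it to $\infty$ if $\mathcal S(\pi)\le0$ or $E\|v\|^2=\infty$. In particular, $\mathrm{Regret}(w_{\rm MV})=1/\theta_n$.

For $0<\ell<\sqrt n$ and $0\le\vartheta<1$, let $\mathcal F(\ell,\vartheta)$ be the set of distributions with covariance $\Sigma$, $L\ge\ell$ and $\theta_n\ge\vartheta$. The minimax regret is
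$$\mathcal R(\ell,\vartheta)=\inf_\pi\ \sup_{F\in\mathcal F(\ell,\vartheta)}\mathrm{Regret}(\pi).$$
The infimum is over all policies, including those that know $\ell$ and $\vartheta$.

### 4.1. Reduction to one dimension

We begin with an informal argument. The best tilt is proportional to $1/a$, which is hard to estimate when $a$ is small. Suppose we replace $a$ by $\psi(\bar a)$ for a positive function $\psi$. The relative loss in squared Sharpe ratio is then roughly
$$\frac{(\psi(a)-a)^2}{S_\star^2}+\frac{1+S_\star^2}{n}\left(\frac{\psi'(a)}{\psi(a)}\right)^2 .$$
The first term is the cost of using the wrong tilt. The second is the cost of using a random tilt. They balance when $a$ and $\psi$ are of order $S_\star/\sqrt L$. Rescaling by this factor leads to the following problem.

A *profile* is a positive, locally Lipschitz function $g$ on $[0,\infty)$. Define
$$J(g)=\operatorname*{ess\,sup}_{s\ge0}\left[(g(s)-s)^2+\left(\frac{g'(s)}{g(s)}\right)^2\right],\qquad \kappa=\inf_g J(g).$$
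A profile is *regular* if it is Lipschitz and $(1+s)|g(s)-s|$ is bounded.

**Lemma 1.**

- *(a) Let $g$ be positive and Lipschitz on $[0,M]$. Suppose $(g-s)^2+(g'/g)^2\le k^2$ almost everywhere on $[0,M]$, where $0<k<M$. Then $g$ extends to a regular profile with $J(g)\le k^2+(1+k)^2/(M-k)^2$. Hence $\kappa$ is also the infimum of $J$ over regular profiles.*
- *(b) The profile $g_0(s)=\sqrt{s^2+9/16}$ is regular, and $0.27<\kappa\le J(g_0)=9/16$.*

We can now state the main result.

**Theorem 3.** *As $\ell\to\infty$, uniformly over $n>\ell^2$, $p\ge2$ and the known covariance $\Sigma$,*
$$\mathcal R(\ell,0)=1+\frac{\kappa+o(1)}{2\ell}. \tag{3}$$
*Further, there are absolute constants $\ell_0$ and $C$ such that, for all $\ell\ge\ell_0$, $n>\ell^2$, $p\ge2$ and $0\le\vartheta\le1/4$,*
$$\frac1C\min\left\{\frac1\ell,\frac1{(\vartheta\ell)^2}\right\}\le\mathcal R(\ell,\vartheta)-1\le C\min\left\{\frac1\ell,\frac1{(\vartheta\ell)^2}\right\}. \tag{4}$$
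*Both statements remain true if $\mathcal F(\ell,\vartheta)$ is restricted to Gaussian distributions.*

For example, fix $S_0>0$ and consider all distributions with $S_\star\ge S_0$. Their minimax regret is
$$1+\frac{(\kappa+o(1))\sqrt{1+S_0^2}}{2S_0\sqrt n},$$
however $p$ grows with $n$. To first order, heavy tails cost nothing. Eq. 4 shows that a lower bound $\vartheta$ improves the rate only when $\vartheta\gg\ell^{-1/2}$.

**Remark 2.** The constant $\kappa$ can be computed from a differential equation. Let $g_k$ be the maximal solution of
$$g'=g\sqrt{(k^2-(g-s)^2)_+},\qquad g(0)=k.$$
Any profile with $J\le k^2$ is a subsolution, so it lies between $s-k$ and $g_k$. Conversely, $g_k$ never exceeds $s+k$. So if $g_k(s)\ge s-k$ for all $s$, then $J(g_k)=k^2$. Thus $\kappa$ is the infimum of $k^2$ over such $k$. A coarse numerical integration suggests $\kappa\approx0.35$. No result relies on this value.

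### 4.2. Algorithm

Algorithm 1 uses a regular profile $g$ and an integer $K\ge2$. These are chosen once, and do not depend on the market or the sample size.

---

**Algorithm 1: CrossTilt**

Split the data into $K$ folds of size at most $\lceil n/K\rceil$, and let $N=n-\lceil n/K\rceil$. If $N<38$ or $n<K$, return $w_{\rm MV}$. Otherwise, for each fold $k$, apply the following steps to the first $N$ samples outside that fold.

1. Form 19 disjoint blocks of size $\lfloor N/19\rfloor$. Let $\tilde a$ be the median of the block averages of $u^Ty_i$.
2. In each block, average $y_i^TPy_j$ over pairs $i\ne j$. Let $\tilde\Delta$ be the larger of $\sqrt d/n$ and the median of these averages.
3. Set $\tilde S=\bigl(\tilde a^2+\tilde\Delta^2/D(\tilde\Delta)\bigr)^{1/2}$ and $\tilde\lambda=\bigl(\tilde S^2(1+\tilde S^2)/n\bigr)^{1/4}$.
4. Let $\bar a_N$ be the average of all $N$ values $u^Ty_i$. Let $\hat a$ be the point nearest to $\bar a_N$ in the interval $\tilde a\pm(\tilde\lambda/\sqrt n)^{1/2}$.
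5. Set $\tilde\psi=\tilde\lambda\,g(\hat a_+/\tilde\lambda)$ and $t_k=\tilde\Delta/\bigl(D(\tilde\Delta)\,\tilde\psi\bigr)$.

Return $w=\Sigma^{-1/2}(u+v)/\|m\|$, with $v$ given by Eq. 2.

---

The medians guard against heavy tails. Step 4 recovers the efficiency of the sample mean, which we need for the sharp constant.

**Theorem 4.** *Fix a regular profile $g$, an integer $K\ge2$ and $\varepsilon>0$. There are constants $L_0$ and $C$, depending only on $(g,K,\varepsilon)$, with the following property. For all $n$, all $p\ge2$, and every distribution with known covariance $\Sigma$, $a\ge0$ and $L\ge L_0$,*
$$\mathrm{Regret}(\text{CrossTilt})\le1+\min\left\{\frac{\frac{K}{K-1}J(g)+\varepsilon}{2L},\ \frac{C}{(\theta_nL)^2}\right\}. \tag{5}$$
*Without any condition on $L$,*
$$\mathcal S(\text{CrossTilt})\ge S_\star-C\sqrt{(1+S_\star^2)/n}. \tag{6}$$

By Lemma 1, the numerator of the first term in Eq. 5 can be made arbitrarily close to $\kappa$.

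**Remark 3.** AlphaRob imposes a floor of $0.2$ on $\theta=a/\|z\|$. Since $S_\star\le\|z\|$, we have $\theta_n\ge\theta$. So whenever that floor is valid, CrossTilt has regret $1+O(1/L^2)$, without being told the floor.

## 5. Discussion

We found how closely a policy can match the best combination portfolio when the covariance is known. The hardest markets are those where the minimum-variance portfolio earns a fraction of order $L^{-1/2}$ of the benchmark. In these markets the best tilt is large and sensitive to $a$. Every policy must then accept either a biased tilt or a volatile one, and $\kappa$ measures the best compromise.

Our results have two main limitations. First, we did not optimize $L_0$ or $C$, and we ran no experiments. So we make no claim that CrossTilt beats AlphaRob on short monthly datasets. Second, the upper bounds need a known covariance. The lower bounds also apply when the covariance is unknown, but they need not be sharp there. Finding the minimax regret in that case remains open.

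## Appendix: Proofs

### A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The vector $\bar b$ has mean $b$ and covariance $P/n$. So $E\|\bar b\|^2+\mathrm{Var}(b^T\bar b)=\Delta+d/n+\Delta/n=D$, and Eq. 1 gives the formula. Write the numerator as $a+c\,(t\sqrt D)$ and apply the Cauchy–Schwarz inequality. Equality holds at $t\sqrt D=c/a$ if $a>0$, and in the limit $t\to\infty$ if $a=0$. ∎

**Proof of Theorem 2.** Let $\bar t=Et_k$, $\delta_k=t_k-\bar t$, $V=E\delta_k^2$ and $\nu_k=|I_k|/n$. Let $\xi_k=n^{-1}\sum_{i\in I_k}(Py_i-b)$. This vector is centered, has covariance $\nu_kP/n$, and is independent of $\delta_k$. Hence $Ev=\bar tb$ and $E[b^Tv]=c\tau$. Also,
$$v-Ev=\bar t\xi+\delta b+\zeta,\qquad \xi=\sum_k\xi_k,\quad \delta=\sum_k\nu_k\delta_k,\quad \zeta=\sum_k\delta_k\xi_k .$$
Let $\Gamma=I+bb^T$ and $\langle X,Y\rangle=E[X^T\Gamma Y]$. Then
$$E\|v\|^2+\mathrm{Var}(b^Tv)=\bar t^2\Delta+\langle v-Ev,\,v-Ev\rangle .$$
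We bound the six terms in the last inner product.

First, $\langle\xi,\xi\rangle=(d+\Delta)/n$. Next, $\langle\xi,\zeta\rangle=0$. Indeed, $E[\delta_k\xi_j^T\Gamma\xi_k]$ vanishes for $j=k$ because $E\delta_k=0$. It vanishes for $j\neq k$ because $\xi_k$ is centered and independent of $(\delta_k,\xi_j)$.

We have $E\delta^2\le V$ and $E(b^T\zeta)^2\le KV\Delta/n$. Since $\Gamma b=(1+\Delta)b$, the Cauchy–Schwarz inequality gives
$$\langle\delta b,\delta b\rangle\le V\Delta(1+\Delta),\qquad \langle\xi,\delta b\rangle\le(1+\Delta)\sqrt{\frac{V\Delta}{n}},\qquad \langle\zeta,\delta b\rangle\le(1+\Delta)V\sqrt{\frac{K\Delta}{n}}.$$

The diagonal terms of $\langle\zeta,\zeta\rangle$ sum to $V(d+\Delta)/n$. For $j\ne k$, let $E'$ denote expectation given all folds other than $j$ and $k$. Under this conditioning, $\delta_k\xi_j$ depends only on fold $j$, and $\delta_j\xi_k$ depends only on fold $k$. So
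$$E'[\delta_j\delta_k\,\xi_j^T\Gamma\xi_k]=E'[\delta_k\xi_j]^T\,\Gamma\,E'[\delta_j\xi_k].$$
Applying Cauchy–Schwarz in each unit direction gives $\|E'[\delta_k\xi_j]\|^2\le(\nu_j/n)E'\delta_k^2$. So the $(j,k)$ term is at most $(1+\Delta)V\sqrt{\nu_j\nu_k}/n$. These terms sum to at most $(1+\Delta)KV/n$.

Now add the terms, using $\tau^2=D\bar t^2$ and $\sigma^2=DV$. With $\rho'=(1+\Delta)\sqrt{\Delta/n}\,/D$, we get
$$E\|v\|^2+\mathrm{Var}(b^Tv)\le\tau^2+(1+c^2)\sigma^2+K\rho\sigma^2+2\rho'\sigma\bigl(\tau+\sqrt K\sigma\bigr).$$
Since $\rho'^2=\rho\,(\Delta+\Delta^2)/D\le\rho(1+c^2)$, the right side is at most $\tau^2+W$. The numerator $a+c\tau$ in Eq. 1 is nonnegative, so the theorem follows. ∎

### B. Proof of Lemma 1

(a) For $s>M$, set $g(s)=s+(g(M)-M)(M+1-s)_+$. On this range, $|g-s|\le k$, $|g'|\le1+k$ and $g\ge M-k$. This gives the bound on $J$. The extension is regular because $g(s)=s$ for $s\ge M+1$. For the last claim, restrict any profile with finite $J$ to $[0,M]$ and let $M\to\infty$.

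(b) Regularity of $g_0$ is immediate. Put $s=\frac34\sinh x$ and $q=e^{-2x}\in(0,1]$. Then
$$(g_0-s)^2+\left(\frac{g_0'}{g_0}\right)^2=\frac9{16}\,q+\frac{16}9\,(1-q)\,\frac{4q(1-q)}{(1+q)^4}.$$
The last fraction is largest at $q=(5-\sqrt{17})/4$, where it is below $0.31<(9/16)^2$. So the sum is at most $9/16$, with equality at $s=0$.

For the lower bound, suppose $J(g)\le k^2<1$. Then $g(0)\le k$ and $(\log g)'\le k$, so $s-k\le g(s)\le ke^{ks}$. Taking $s=-(\log k^2)/k$ gives $1+k^2+\log k^2\ge0$. This fails for $k^2\le0.275$. ∎

### C. Proof of Theorem 4

In this section, $C$ denotes constants that depend only on $(g,K)$. Terms $o(1)$ tend to zero as $L\to\infty$, uniformly in $n$, $p$ and $F$. We take $L$ large, so $n>L^2$ is also large. We write $\|X\|_2=(EX^2)^{1/2}$. Define
$$\lambda=\left(\frac{S_\star^2(1+S_\star^2)}n\right)^{1/4}=\frac{S_\star}{\sqrt L},\qquad s=\frac a\lambda=\theta_n\sqrt L,\qquad \psi=\lambda g(s),$$
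$$G=\sqrt n\,\lambda=\sqrt{(1+S_\star^2)L},\qquad H=\sqrt n\,S_\star=L\sqrt{1+S_\star^2}.$$
Then $\sqrt L\le G\le H\le G^2$ and $H=G\sqrt L\ge L$.

Regularity implies $g(x)\ge(1+x)/C$ and $|g'|\le C$. Let $h$ be the essential supremum of $|g'(x)/g(x)|$ over $x\ge0$ with $|x-s|\le3/\sqrt G$. Since $g(x)-x$ is bounded and Lipschitz,
$$h\le C/g(s),\qquad (g(s)-s)^2+h^2\le J(g)+o(1). \tag{7}$$

**Step 1: the median estimates.** Fix a fold, and let
$$Z=\sqrt n\left(|\tilde a-a|+\frac{|\tilde\Delta-\Delta|}{\sqrt D}\right).$$
A block has size $j\ge n/C$. Its average of $u^Ty_i$ has mean $a$ and variance $1/j$. Its pairwise average has mean $\Delta$ and variance
$$\frac{4\Delta}j+\frac{2d}{j(j-1)}\le \frac{CD}n.$$
If a median misses its target by more than some amount, then so do at least 10 of the 19 independent blocks. The floor on $\tilde\Delta$ adds an error of at most $\sqrt d/n\le\sqrt{D/n}$. So Chebyshev's inequality gives $\Pr(Z>x)\le Cx^{-20}$. Hence
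$$EZ^{18}\le C. \tag{8}$$

For $x\ge0$, direct calculation gives
$$\frac{x}{\sqrt{D(x)}}-c=\frac{x-\Delta}{\sqrt D}\left[1-\frac{(1+1/n)\,x}{D(x)+\sqrt{D\,D(x)}}\right],\qquad \frac{\sqrt D\,x}{D(x)}-c=\frac{x-\Delta}{\sqrt D}\left[\frac{d/n}{D(x)}\right].$$
Both brackets lie in $[0,1]$. Therefore
$$|\tilde S-S_\star|\le\frac Z{\sqrt n},\qquad \left|\frac{\sqrt D\,\tilde\Delta}{D(\tilde\Delta)}-c\right|\le\frac Z{\sqrt n}. \tag{9}$$
The function $x^2/D(x)$ is increasing, and $D(\sqrt d/n)\le3d/n$. So $\tilde S^2\ge1/(3n)$, and hence $\tilde\psi\ge1/(C\sqrt n)$. In particular, the tilts are bounded and Theorem 2 applies.

**Step 2: the ratio $Q=\psi/\tilde\psi$.** We claim that
$$\|ZQ\|_2\le C,\qquad \|Q-1\|_2\le\left(\sqrt{\tfrac K{K-1}}+o(1)\right)\frac hG+\frac CH. \tag{10}$$

First consider the event $\mathcal E=\{Z\le\sqrt G/2\}$. As a function of $\log\tilde S$, $\log\tilde\lambda$ has slope between $1/2$ and $1$. So Eq. 9 gives
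$$|\log(\tilde\lambda/\lambda)|\le2Z/H\le G^{-1/2}.$$
Thus the radius of the interval in step 4 of the algorithm lies between $\sqrt{G/(2n)}$ and $\sqrt{2G/n}$. Since $|\tilde a-a|\le Z/\sqrt n$, the interval contains $a$. It follows that
$$|\hat a_+-a|\le|\bar a_N-a|,\qquad |\hat a_+/\lambda-s|\le3/\sqrt G.$$
For fixed $x\ge0$, the derivative of $\log(\lambda g(x/\lambda))$ with respect to $\log\lambda$ is $1-(x/\lambda)\,g'(x/\lambda)/g(x/\lambda)$. This is bounded in absolute value by $C$. Comparing both $\psi$ and $\tilde\psi$ with $\lambda g(\hat a_+/\lambda)$, we get
$$|\log Q|\le\frac{h\,|\hat a_+-a|}\lambda+\frac{CZ}H\quad\text{on }\mathcal E.$$
The right side is at most $CG^{-1/2}$. So on $\mathcal E$ we have $Q\le2$ and $|Q-1|\le(1+o(1))|\log Q|$. Also, $\|\bar a_N-a\|_2/\lambda=\sqrt{n/N}/G$ and $n/N=K/(K-1)+o(1)$. With Eq. 8, this bounds the contribution of $\mathcal E$ to Eq. 10.

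Outside $\mathcal E$, we have $Z\ge1/2$ and $H\le G^2\le16Z^4$. Since $\psi\le a+C\lambda\le CS_\star$ and $\tilde\psi\ge1/(C\sqrt n)$, we also have $Q\le CH$. So
$$(1+Z)(1+Q)\le CZH\le CZ^9/H.$$
By Eq. 8, this event contributes at most $C/H$ to each norm. This proves Eq. 10.

**Step 3: the tilt.** Let $T=\sqrt D\,t_1$, $T_0=c/\psi$ and $\Psi=\sqrt{\psi^2+c^2}$. Since $|\psi-a|\le C\lambda$, we have $\Psi=(1+o(1))S_\star$. Write
$$\psi\,(T-T_0)=\left(\frac{\sqrt D\,\tilde\Delta}{D(\tilde\Delta)}-c\right)Q+c\,(Q-1).$$
By Eqs. 9 and 10,
$$\eta:=\frac\psi\Psi\,\|T-T_0\|_2\le\frac c\Psi\,\|Q-1\|_2+\frac CH=o(1). \tag{11}$$
Both $|\tau-T_0|$ and $\sigma$ are at most $\eta\Psi/\psi$. Since $\sqrt{1+T_0^2}=\Psi/\psi$, we also have $\sqrt{1+\tau^2}\ge(1-\eta)\Psi/\psi$.

**Step 4: the regret.** Let $A$ be the sine of the angle between the vectors $(a,c)$ and $(1,\tau)$. Let $B=\sqrt{W/(1+\tau^2)}$. Theorem 2 gives
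$$\mathrm{Regret}^{-2}\ge\frac{1-A^2}{1+B^2}\ge1-A^2-B^2. \tag{12}$$

To bound $A$, pass through the vector $(\psi,c)$, which is parallel to $(1,T_0)$. The triangle inequality for sines gives
$$A\le\frac{c\,|\psi-a|}{S_\star\Psi}+\frac{|\tau-T_0|}{\sqrt{1+T_0^2}\sqrt{1+\tau^2}}\le\frac{|g(s)-s|}{\sqrt L}+\frac{\eta\,\psi}{(1-\eta)\Psi}.$$
We have $\eta\le Ch/G+C/H$. By Eq. 7, $h\psi\le C\lambda$, so $h\psi/(G\Psi)\le C/H$. Since $\psi\le\Psi$ and $H\ge L$,
$$A\le\frac{|g(s)-s|}{\sqrt L}+\frac CL. \tag{13}$$

To bound $B$, use Step 3 to get
$$(1-\eta)B\le\eta\sqrt{1+c^2}+\sqrt\rho\left(\frac c\Psi+(1+\sqrt K)\,\eta\right).$$
Note that $\rho\le1$, and that $\rho c^2=(\Delta^2+\Delta^3)/(nD^2)\le(1+c^2)/n$. So $\sqrt\rho\,c/\Psi\le C/L$, and Eq. 11 then gives $\sqrt\rho\,\eta\le C/L$. For the first term, use Eqs. 10 and 11 with $\sqrt{1+c^2}\le G/\sqrt L=H/L$. This gives
$$B\le\left(\sqrt{\tfrac K{K-1}}+o(1)\right)\frac h{\sqrt L}+\frac CL. \tag{14}$$

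Eqs. 7, 13 and 14 show that
$$A^2+B^2\le\frac{\frac K{K-1}J(g)+o(1)}{L}.$$
By regularity, $|g(s)-s|$ and $h$ are both at most $C/(1+s)$. Since $s=\theta_n\sqrt L$ and $\theta_n\le1$, we also get $A^2+B^2\le C/(\theta_nL)^2$. By Eq. 12, $\mathrm{Regret}\le1+(\frac12+o(1))(A^2+B^2)$. This proves Eq. 5.

Finally, note that $\sqrt{(1+S_\star^2)/n}=S_\star/L$. So Eq. 6 follows from Eq. 5 when $L\ge L_0$. Otherwise $S_\star\le L_0\sqrt{(1+S_\star^2)/n}$, and Eq. 6 holds because $\mathcal S(\text{CrossTilt})\ge0$. ∎

### D. Proof of Theorem 3

The upper bounds follow from Theorem 4. For Eq. 3, take $K$ large and a regular profile with $J(g)$ close to $\kappa$. For Eq. 4, take $g=g_0$ and $K=2$. It remains to prove the lower bounds for Gaussian returns. Here $o(1)$ refers to $\ell\to\infty$, uniformly in $n$, $p$, $\vartheta$ and the policy.

Suppose a policy has regret at most $R\in[1,\infty)$ on all Gaussian members of $\mathcal F(\ell,\vartheta)$. Let
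$$x=1-R^{-2},\qquad \bar x=x+\ell^{-2}.$$
Since $R-1\ge x/2$, it suffices to bound $x$ from below. We may assume $x\le1/\ell$. Otherwise both lower bounds already hold, because $\kappa<1$.

Let $S_\ell=\ell/\sqrt{n-\ell^2}$, and fix $\Delta>0$ so that $c^2=(1-\vartheta^2)S_\ell^2$. Consider the means with $\|b\|^2=\Delta$ and $a>\vartheta S_\ell$. They satisfy $L>\ell$ and $\theta_n>\vartheta$. So they are interior points of the set of allowed means. On that interior, $E\|v\|^2$ is finite. It is a Laplace transform times a Gaussian factor, so it is also continuous there.

**Step 1: symmetrization.** At each of these means,
$$a+E[b^Tv]\ge\frac{S_\star}R\sqrt{1+E\|v\|^2+\mathrm{Var}(b^Tv)}. \tag{15}$$
The statistics $\bar a\sim N(a,1/n)$ and $\bar b\sim N(b,P/n)$ are independent and jointly sufficient. Replacing $v$ by $E[v\mid\bar a,\bar b]$ preserves the left side and does not increase the right side. So we may take $v=v(\bar a,\bar b)$.

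For an orthogonal map $O$ of $u^\perp$, consider the policy $O^Tv(\bar a,O\bar b)$. It satisfies Eq. 15 at $(a,b)$, because $v$ does so at $(a,Ob)$. Its second moment is bounded in $O$, by the continuity noted above. The left side of Eq. 15 is affine in $v$, and the right side is convex. So the average of these policies under Haar measure also satisfies Eq. 15.

This average is fixed by every $O$ that fixes $\bar b$. Hence we may assume that $v$ is a scalar multiple of $\bar b$. From now on we fix $b$ and vary only $a$.

**Step 2: the direction of $\bar b$.** The variable $n(b^T\bar b)^2/\Delta$ has a noncentral chi-squared distribution. It can be written as $\chi^2_{1+2U}$, where $U$ is Poisson with mean $n\Delta/2$. The rest of $n\|\bar b\|^2$ is an independent $\chi^2_{d-1}$. By the formula for the mean of a beta distribution and Jensen's inequality,
$$E\frac{(b^T\bar b)^2}{\|\bar b\|^2}=\Delta\,E\frac{1+2U}{d+2U}\le\frac{\Delta(1+n\Delta)}{d+n\Delta}=:\bar c^{\,2}.$$
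Direct calculation gives
$$0\le\bar c^{\,2}-c^2=\frac{(1+c^2)\Delta}{d+n\Delta}\le\frac{1+c^2}n.$$
Since $L\ge\ell$ and $c\le S_\ell$, it follows that
$$a^2+\bar c^{\,2}\le S_\star^2(1+\ell^{-2}),\qquad \frac{n\bar c^{\,2}}{1+\bar c^{\,2}}\le\ell^2+1. \tag{16}$$

**Step 3: a differential inequality.** Let $Y=E[b^Tv\mid\bar a]/\bar c$. This is a function of $\bar a$ that does not depend on $a$. Since $v$ is parallel to $\bar b$, Step 2 and the Cauchy–Schwarz inequality give $Y^2\le E[\|v\|^2\mid\bar a]$. Also, $\mathrm{Var}(b^Tv)\ge\bar c^{\,2}\,\mathrm{Var}(Y)$.

Let $\tau(a)=EY$. This function is smooth, and $\tau'(a)=n\,\mathrm{Cov}(Y,\bar a)$. So $\mathrm{Var}(Y)\ge\tau'(a)^2/n$. Eq. 15 now gives
$$a+\bar c\,\tau\ge\frac{S_\star}R\sqrt{1+\tau^2+(1+\bar c^{\,2})\,\tau'^2/n}. \tag{17}$$

Write $a=\bar c\tan\omega$ and $\tau=\cot\varphi(\omega)$, with $\varphi\in(0,\pi)$. Let $\omega_0=\arcsin\vartheta$. Since $\bar c\ge c$, every $\omega\in(\omega_0,\pi/2)$ gives $a>\vartheta S_\ell$. After division by $\sqrt{1+\tau^2}$, Eq. 17 becomes
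$$\sqrt{a^2+\bar c^{\,2}}\,\cos(\varphi-\omega)\ge\frac{S_\star}R\sqrt{1+\frac{1+\bar c^{\,2}}{n\bar c^{\,2}}\cdot\frac{\varphi'(\omega)^2\cos^4\omega}{\sin^2\varphi}}.$$
In particular, $|\varphi-\omega|<\pi/2$. Square both sides, and use Eq. 16 with $(1-x)/(1+\ell^{-2})\ge1-\bar x$. This gives
$$\sin^2(\varphi-\omega)+\frac{1-\bar x}{\ell^2+1}\cdot\frac{\varphi'(\omega)^2\cos^4\omega}{\sin^2\varphi}\le\bar x\qquad\text{for }\omega_0<\omega<\frac\pi2. \tag{18}$$
Let $\gamma=\arcsin\sqrt{\bar x}$. Then $|\varphi-\omega|\le\gamma=O(\ell^{-1/2})$.

**Step 4: the sharp constant.** Take $\vartheta=0$ and fix $M>2$. Define $g(s)=\sqrt\ell\,\varphi(s/\sqrt\ell)$ for $s\in(0,M]$. On this range, $\cos\omega=1-o(1)$ and $\sin^2(\varphi-\omega)=(1-o(1))(\varphi-\omega)^2$. Since $\sin\varphi\le\varphi$, Eq. 18 gives
$$(g(s)-s)^2+\left(\frac{g'(s)}{g(s)}\right)^2\le(1+o(1))\,\ell\bar x\qquad\text{on }(0,M].$$
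The right side is at most 4 for large $\ell$. So $\log g$ is Lipschitz, and $g$ extends to a positive Lipschitz function on $[0,M]$. By Lemma 1(a),
$$\kappa\le(1+o(1))\,\ell\bar x+\frac9{(M-2)^2}.$$
Let $\ell\to\infty$ and then $M\to\infty$. We get $\ell x\ge\kappa-o(1)$, which proves Eq. 3.

**Step 5: general $\vartheta\le1/4$.** On the interval $[\omega_0+\gamma,\ \omega_0+9\gamma]$, the function $\varphi$ increases by at least $6\gamma$. So $\varphi'\ge3/4$ at some point of this interval. At that point, $\sin\varphi\le\vartheta+10\gamma$ and $\cos^4\omega\ge(15/16)^2-o(1)$. For large $\ell$, Eq. 18 therefore gives
$$\bar x\ge\frac{0.49}{\ell^2(\vartheta+10\gamma)^2}.$$

If $10\gamma\le\vartheta$, then $\bar x\ge0.1225/(\vartheta\ell)^2$. Since $\ell^{-2}\le0.0625/(\vartheta\ell)^2$, we get $x\ge0.06/(\vartheta\ell)^2$.

If $10\gamma>\vartheta$, then $\vartheta+10\gamma\le20\gamma\le32\sqrt{\bar x}$. So $\bar x\ge0.7/(32\ell)$, and $x\ge1/(50\ell)$ for large $\ell$.

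In both cases, the lower bound in Eq. 4 follows. ∎
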